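# Counterfactual World Models Without an Error Floor: Exact "What If" from Unpaired Transitions

Claude

*Autonomous unpublished manuscript*

**Abstract.** To say what another action would have done in the same event, a world model must match outcomes that its data never show together. Balestriero, LeCun and Varaku proved that residual reuse does so with squared error $O(h^4)$ over a transition of duration $h$, and that this rate is minimax optimal given the exact factual laws. We show that the same information typically allows *zero* error. Consider any smooth autonomous system whose velocity separates bounded disturbances, and in which the disturbance term is polynomial in the action. For almost every disturbance density, arbitrarily short unpaired transitions identify the joint law of alternative outcomes, at every horizon, among all such systems. For Newtonian systems with separate forces, identification holds for every disturbance law. We obtain estimators that are nowhere worse than residual reuse and are exact on short transitions in all these worlds. We also close the gap in the known minimax bound. Finally, when only one duration is recorded, Newtonian systems with $C^\ell$ forces have minimax risk of order $h^{2\ell+2}$, while residual reuse stays at order $h^4$.

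## 1 Introduction

A drone misses its landing pad in an unseen wind. Would another command have succeeded in that same wind? Flight logs give the distribution of outcomes under each command, but no flight appears under two commands. The question asks for a coupling of these distributions.

Balestriero, LeCun and Varaku [1] answer it by *residual reuse*. If $Y_h(a)$ is the outcome of holding action $a$ for time $h$, they predict $Y_h(a')$ by

$$T_R=Y_h(a)+\mathbb E Y_h(a')-\mathbb E Y_h(a).\tag{1}$$

When action and disturbance enter through separate channels, its squared error is $O(h^4)$. They match this bound with two differential equations that share their factual laws at every source, action and duration. That is a worst-case statement, and it leaves open how much of the error is necessary in a given world.

Typically none of it is. Every piece of a trajectory of an autonomous system is itself a possible factual transition, so one trajectory must be consistent with a two-parameter family of factual laws. We show that along a true trajectory $\gamma$, the factual transition density locally satisfies

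$$\boxed{\ p_{t-s}\big(\gamma(t)\mid\gamma(s),a\big)^{-2}=\sum_{i=1}^r\alpha_i(s)\,\beta_i(t),\ }\tag{2}$$

where $r$ depends only on the state dimension. On an $n\times n$ grid of times, this imposes about $n^2$ conditions on $2n$ points. For almost every disturbance density, no false trajectory meets them all. A second test, across actions, then determines which trajectories belong to the same event.

Earlier identification results restrict the mechanism or use extra variation. Nasr-Esfahany et al. [3] treat monotone scalar mechanisms, and multivariate ones when an observed variable shifts the noise law. De Sousa Ribeiro et al. [4] treat optimal transport mechanisms. The closest follow-up to [1] is Ning [2], who recovers a gain and a rotation from anisotropic covariances in a planar model that is linear in the noise. There too, asymmetry of the noise resolves a hidden rotation. Our mechanisms are unknown and nonlinear, in any dimension. Work on population snapshots recovers the initial law of a known linear system [5] or a common drift field [6]. Our method borrows two ideas. Hoyer et al. [7] showed that nonidentification in a causal model can force a density to satisfy special equations. Proving genericity through polynomial perturbations and a dimension count comes from embedding theory and prevalence [8, 9].

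The paper makes three contributions.

- **First**, we prove exact identification for every smooth dynamics that separates disturbances and almost every disturbance density. Separate channels can be relaxed to polynomial interactions, which include gain faults (Theorem 4).
- **Second**, we identify every Newtonian world, and almost every world with fewer disturbance than state coordinates, against competitors with arbitrary hidden variables (Theorem 5). The resulting estimators dominate residual reuse and attain the exact minimax risk (Theorem 6).
- **Third**, we prove matching bounds of order $h^{2\ell+2}$ for Newtonian worlds observed at one duration (Theorem 8).

## 2 Factual Laws Constrain Whole Trajectories

### 2.1 The Known Bound Is a Worst Case

**Worlds and factual laws.** A *world* is an equation

$$\dot z=X(z,a,\varepsilon),\qquad z\in\mathbb R^d,\quad a\in\mathcal A\subset\mathbb R^p,\quad\varepsilon\sim\nu,$$

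with action and disturbance held fixed during a transition. The set $\mathcal A$ has nonempty interior, and $\nu$ depends on neither source nor action. The field is smooth in $z$ and measurable in $\varepsilon$. Its flow $F_h(z,a,\varepsilon)$ exists for all $h\ge0$ and has finite second moments.

Write $Y_h(a)=F_h(z,a,\varepsilon)$, with law $P_{z,a,h}$. The *factual laws* are the $P_{z,a,h}$ for all $z$, all $a$ and $0<h\le h_0$, where $h_0>0$ is arbitrary. As in [1], an estimator $\delta$ receives these laws and one outcome $Y_h(a)$. Its risk is $\mathbb E\|\delta-Y_h(a')\|^2$.

A world is *identified in a class* $\mathcal G$ if every world of $\mathcal G$ with the same factual laws has the same joint law of $(Y_h(a),Y_h(a'))$, for all $z,a,a'$ and **all** $h>0$.

**Model classes.** The class $\mathcal O$ contains all worlds with separate channels, $X=v(z,a)+w(z,\varepsilon)$. Their disturbances may live on any probability space.

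A world is *separating* if $\varepsilon$ ranges over a compact set $K\subset\mathbb R^m$, $m\ge1$, that is the closure of its interior $U$, the field is smooth on $\mathbb R^d\times\mathbb R^p\times\mathbb R^m$, and each $(z,a)\in\mathbb R^d\times\mathcal A$ has a $\kappa>0$ with

$$\|X(z,a,\varepsilon)-X(z,a,\varepsilon')\|\ge\kappa\|\varepsilon-\varepsilon'\|\qquad(\varepsilon,\varepsilon'\in K).\tag{3}$$

This inequality is the one used for the relative error bound of [1], imposed here at every state. It forces $m\le d$. We use two kinds of separating worlds.

- A *Newtonian* world has state $z=(q,\dot q)$ and dynamics $\ddot q=f(z,a)+b(z,\varepsilon)$. This form includes the mechanical equations that motivate [1].
- A *regular* world has $\nu(U)=1$, a smooth positive density $\rho$ on $U$, and, for some degree $k$ and smooth $v,w_\alpha$,

$$X(z,a,\varepsilon)=v(z,a)+\sum_{|\alpha|\le k}a^\alpha w_\alpha(z,\varepsilon).\tag{4}$$

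Let $\mathcal R$ be the class of regular worlds, with $m,K,k,\rho$ and $X$ all unknown. Separate channels are the case $k=0$. The case $k=1$ covers control-affine systems, including the gain fault $\dot z=a\varepsilon$ with $0\notin\mathcal A$, where residual reuse has risk of order $h^2$.

**The result we improve.** Let $\mathcal F_C$ contain the transition families $F_h=z+hv(z,a)+hw(z,\varepsilon)+R_h$ with square-integrable terms and $\|R_h\|_{L^2}\le Ch^2$ for $h\le h_0$. They need not be flows.

**Theorem 1 (Balestriero, LeCun and Varaku [1]).** *Take $d=3$, $\mathcal A=[-1,1]$, source $0$ and $(a,a')=(-1,1)$. For $0<h\le h_0$,*

$$\frac{4C^2h^4}{1+C^2h^2}\le\inf_\delta\sup_{\mathcal F_C}\mathbb E\|\delta-Y_h(1)\|^2\le\sup_{\mathcal F_C}\mathbb E\|T_R-Y_h(1)\|^2=4C^2h^4.$$

Their lower bound uses the pair

$$\dot q=a,\qquad\dot x=(I\pm2CqJ)\varepsilon,\tag{5}$$

where $J$ is the quarter turn of the plane and $\varepsilon$ is uniform on the disk of radius $\sqrt2$. Both worlds lie in $\mathcal O\cap\mathcal R$, so our classes retain the hard instance.

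### 2.2 True Trajectories Pass Two Factual Tests

Call $y$ a *smooth point* of a law $P$ if, near $y$, its support is a smooth submanifold without boundary on which $P$ has a positive continuous density relative to surface measure. Let $\Lambda(P,y)$ be the inverse square of that density.

The factual laws determine the law $Q_{z,a}$ of the initial velocity $X(z,a,\varepsilon)$, as the limiting law of $(Y_h(a)-z)/h$. Denote its mean by $\bar X(z,a)$. In a regular world, $\operatorname{tr}\operatorname{Cov}(Q_{z,a})$ is a polynomial in $a$. Denote its degree by $2k_z$.

**Definition 2 (Factual tests).** Set $r=\binom{d^2+2d}{2d}$.

- A smooth *curve* $\gamma:[0,T]\to\mathbb R^d$ passes for action $a$ if every $t_*\in(0,T)$ has a neighborhood with the following two properties. For $s<t$ in it, $\gamma(t)$ is a smooth point of $P_{\gamma(s),a,t-s}$. For any finite families $s_i<t_*<t_j$ in it, the matrix $\big[\Lambda(P_{\gamma(s_i),a,t_j-s_i},\gamma(t_j))\big]_{ij}$ has rank at most $r$.
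- A velocity *profile* $u:\mathcal A\to\mathbb R^d$ passes at source $z$ if each $u(a)$ is a smooth point of $Q_{z,a}$, the map $u-\bar X(z,\cdot)$ is a polynomial of degree at most $k_z$, and $a\mapsto\Lambda(Q_{z,a},u(a))$ is a polynomial of degree at most $2dk_z$.

The factual laws are *decisive* if a passing curve is determined by its action, initial state and initial velocity, and a passing profile is determined by its source and its value at any one action.

**Proposition 3 (The tests are sound).** *In a regular world, the trajectories $t\mapsto F_t(z,a,\varepsilon)$ and the profiles $a\mapsto X(z,a,\varepsilon)$ pass for every $\varepsilon\in U$. If its factual laws are decisive, the world is identified in $\mathcal R$.*

(Proof in Appendix B.1.)

The reconstruction is explicit. Draw a velocity from $Q_{z,a}$ and extend it to the unique passing profile $u$. For each action $a'$, follow the unique passing curve that leaves $z$ with velocity $u(a')$. Decisiveness is a property of the factual laws alone, so within $\mathcal R$ these laws also certify that the reconstruction is correct.

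## 3 Almost Every World Has Exact Counterfactuals

### 3.1 Almost Every Density Removes the Ambiguity

The following is our main result. It places no genericity condition on the dynamics.

**Theorem 4 (Exact identification).** *There is a number $D_0=D_0(d,p,k)$ with the following property. Let $(X,\rho)$ be any regular world of degree $k$, and let $D\ge D_0$. For Lebesgue-almost every polynomial $\theta$ on $\mathbb R^m$ of degree at most $D$, the world with field $X$ and density*

$$\rho_\theta\propto\rho\,e^{\theta}$$

*has decisive factual laws and is identified in $\mathcal R$. The Hausdorff codimension of the exceptional set tends to infinity with $D$.*

(Proof in Appendix B.2.)

In particular, almost every tilt of the uniform density in (5), however small, makes the counterfactual exactly recoverable. Residual reuse gains nothing from the tilt: its risk there is $4C^2h^4\operatorname{tr}\operatorname{Cov}(\varepsilon)$ for every density.

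### 3.2 Mechanics Needs No Genericity

When $m<d$, the supports of the factual laws carry information of their own. For separate channels, this lets us drop the density assumption and exclude competitors with any number of hidden variables.

**Theorem 5 (Identification against arbitrary hidden variables).**

*(a) Every Newtonian world is identified in $\mathcal O$.*

*(b) Let $v+w$ be the field of a separating world in $\mathcal O$ with $m<d$, and let $D\ge(2d+p)^2$. For almost every polynomial map $\theta:\mathbb R^m\to\mathbb R^d$ of degree at most $D$, the following holds. If $v(z,a)+w(z,\varepsilon)+\theta(\varepsilon)$ defines a separating world, that world is identified in $\mathcal O$ for every law on $K$.*

(Proof in Appendix B.3.)

The proviso in (b) holds for all small $\theta$ when $\kappa$ is uniform and the field is globally Lipschitz in $z$, as in (5).

Part (a) has a physical explanation. The changes of position and velocity over a transition are two different averages of the force. Together they reveal both the force and its rate of change in the same event.

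### 3.3 Residual Reuse Is Dominated

For $\mathcal G\in\{\mathcal O,\mathcal R\}$, define an estimator $\delta_{\mathcal G}$ as follows. If the factual laws belong to a world identified in $\mathcal G$, it returns $\mathbb E[Y_h(a')\mid Y_h(a)]$ under the identified joint law. Otherwise it returns $T_R$.

**Theorem 6 (Exact minimax risk and zero typical risk).**

*(a) In every world of $\mathcal G$, for every query with $h\le h_0$, the risk of $\delta_{\mathcal G}$ is at most that of $T_R$.*

*(b) Consider a separating world identified in $\mathcal G$, such as those of Theorems 4 and 5. At each source and action pair, $\delta_{\mathcal G}$ has risk zero for all sufficiently small $h$. At every $h$, its risk is the least attainable by an estimator that knows the world.*

*(c) In the setting of Theorem 1, the minimax risks over $\mathcal F_C$ and over $\mathcal G\cap\mathcal F_C$ both equal $4C^2h^4$ for every $h\le h_0$. The estimator $\delta_{\mathcal G}$ attains the latter.*

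(Proof in Appendix C.1.)

**Limits of exact identification.** The pair (5) shows that "almost every" cannot be replaced by "every" in Theorem 4 or Theorem 5(b). The competitor classes matter too.

**Proposition 7 (What cannot be dropped).**

*(a) With either field of (5), no polynomial tilt of the uniform density gives a world identified in $\mathcal O$.*

*(b) Fix a regular world with $m\ge2$, a source, and actions $a\ne a'$. There is a transition family $\tilde F_h=F_h+O(h^2)$, locally uniformly, with the same factual laws and the following property. For some $c>0$ and all small $h$, every estimator has risk at least $ch^4$ under $F$ or under $\tilde F$.*

(Proof in Appendix C.2.)

Part (b) locates the source of our gain. A short-time expansion alone leaves an ambiguity of order $h^4$, and it is the autonomous flow that removes it.

## 4 One Duration Already Gives a Faster Minimax Rate

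The preceding results use the information granted in Theorem 1, which includes a range of durations. Logs often have a single time step. For Newtonian worlds, the rate still improves, uniformly over a smoothness class.

Fix a source $z_0$, the set $\mathcal A=[-1,1]$, an integer $\ell\ge1$, and constants $B\ge2$ and $0<\kappa\le1$. Let $\mathcal N_\ell$ contain the Newtonian worlds that satisfy the following on the unit ball around $z_0$, for $a=\pm1$ and $\varepsilon\in K$:

- the $z$-derivatives of $f$ and $b$ of orders $0,\dots,\ell$ have norm at most $B$;
- $b$ and $\partial_zb$ are $B$-Lipschitz in $\varepsilon$;
- inequality (3) holds with constant $\kappa$.

**Theorem 8 (Minimax rate from one duration).** *Give the estimator only the laws $P_{z,\pm1,h}$, for all sources $z$ and one duration $h$, together with the outcome $Y_h(-1)$ from $z_0$. Suppose there are at least three degrees of freedom. For all small $h$,*

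$$c_1h^{2\ell+2}\le\inf_\delta\sup_{\mathcal N_\ell}\mathbb E\|\delta-Y_h(1)\|^2\le c_2h^{2\ell+2},\qquad\sup_{\mathcal N_\ell}\mathbb E\|T_R-Y_h(1)\|^2\ge h^4.$$

*The positive constants and the threshold on $h$ depend only on $z_0,d,\ell,B,\kappa$. The upper bound holds in every dimension, and it holds almost surely for the squared error.*

(Proof in Appendix C.3.)

The exponent of Theorem 1 is the case $\ell=1$, and each further derivative gains a factor $h^2$. Relative to an outcome variance of order $h^2$, the error falls from $O(h^2)$ to $O(h^{2\ell})$. The $O(h^6)$ bound of [1] for inertial systems concerns a different target: it scores positions only, and its relative rate remains $O(h^2)$.

## 5 Conclusion

**The $h^4$ barrier is exceptional.** Among regular worlds, an unavoidable short-time error occurs only for a negligible set of disturbance densities. Among Newtonian worlds, it never occurs. Short unpaired transitions then determine long-horizon counterfactual laws as well.

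**Limitations.** Like Theorem 1, our results concern exact laws. We give no sample complexity, efficient algorithm or experiment. Our estimators use whole distributions at many sources, whereas residual reuse needs two means. We also assume a fully observed state, smooth dynamics and a bounded, separated disturbance, which excludes contacts and aliased observations.

**Open directions.** (i) We do not know whether almost every separating dynamics with $m=d\ge2$ is identified in all of $\mathcal O$. (ii) A quantitative form of the rank test could lead to finite-sample rates.

## References

[1] R. Balestriero, Y. LeCun and K. Varaku. Counterfactual world models: JEPAs that reason about "what if". arXiv:2611.24778, 2026.

[2] N. Ning. Adaptive residual transport for counterfactual world models. arXiv:2612.09871, 2026.

[3] A. Nasr-Esfahany, M. Alizadeh and D. Shah. Counterfactual identifiability of bijective causal models. *ICML*, 2023.

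[4] F. De Sousa Ribeiro, A. Santhirasekaram and B. Glocker. Counterfactual identifiability via dynamic optimal transport. *NeurIPS*, 2025. arXiv:2510.08294.

[5] S. Zeng, S. Waldherr, C. Ebenbauer and F. Allgöwer. Ensemble observability of linear systems. arXiv:1507.01841, 2015.

[6] N. D. Nguyen and V. Malysheva. Beyond gradient flow: Identifiability and recovery from distribution snapshots. arXiv:2609.35060, 2026.

[7] P. Hoyer, D. Janzing, J. Mooij, J. Peters and B. Schölkopf. Nonlinear causal discovery with additive noise models. *NIPS*, 2008.

[8] T. Sauer, J. A. Yorke and M. Casdagli. Embedology. *Journal of Statistical Physics* 65:579–616, 1991.

[9] B. R. Hunt, T. Sauer and J. A. Yorke. Prevalence: A translation-invariant "almost every" on infinite-dimensional spaces. *Bulletin of the AMS* 27:217–238, 1992.

## A Geometric Lemmas

All manifolds below are second countable. We write $F_h=z+hG_h$, where

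$$G_h(z,a,\varepsilon)=\int_0^1X(F_{\tau h}(z,a,\varepsilon),a,\varepsilon)\,d\tau.$$

This map is smooth across $h=0$, with $G_0=X$ and $\partial_hG|_{h=0}=\frac12(\partial_zX)X$.

**Lemma 9 (Short transitions separate).** *Fix $(z_0,a)$ in a separating world. For $z$ near $z_0$ and small $h>0$, the map $\phi=F_h(z,a,\cdot)$ satisfies $\|\phi(\varepsilon)-\phi(\varepsilon')\|\ge\frac12\kappa h\|\varepsilon-\varepsilon'\|$ on $K$. For this map, and for $\phi=X(z,a,\cdot)$, the derivative $D\phi$ is injective on $K$. If the world is regular, the smooth points of $\phi_\#\nu$ are exactly $\phi(U)$, and*

$$\Lambda(\phi_\#\nu,\phi(\varepsilon))=\rho(\varepsilon)^{-2}\det\big(D\phi(\varepsilon)^\top D\phi(\varepsilon)\big).\tag{6}$$

*Proof.* On a ball containing $K$, the Lipschitz constant of $G_h(z,a,\cdot)-X(z_0,a,\cdot)$ tends to zero as $(h,z)\to(0,z_0)$. This gives the first claim. Separation bounds $D\phi$ below on $U$, and hence on $K$ by continuity.

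In a regular world, $\phi$ therefore maps $K$ homeomorphically onto the support and embeds $U$. The area formula gives (6). Conversely, if the support is a manifold near $\phi(\varepsilon)$, then $K$ is a topological manifold near $\varepsilon$. Its dimension is $m$ because $U$ is dense in $K$. Invariance of domain gives $\varepsilon\in U$. ∎

Call a smooth curve *admissible* for $a$ if every interior time has a neighborhood in which $\gamma(t)\in F_{t-s}(\gamma(s),a,K)$ whenever $s<t$. By Lemma 9, for $s<t$ close to that time there is a unique $e(s,t)\in K$ with

$$\gamma(t)=F_{t-s}(\gamma(s),a,e(s,t)).$$

**Lemma 10 (False curves use many disturbances).** *Let $\gamma$ be admissible in a separating world. At each interior time $t_*$, the limit $\xi(t_*)=\lim_{s,t\to t_*}e(s,t)$ exists. The map $\xi$ is smooth, and $\dot\gamma=X(\gamma,a,\xi)$.*

*If $\gamma$ is not a trajectory, some $t_*$ has the following property. For every $n$, every neighborhood of $t_*$ contains rational times $s_1,\dots,s_n<t_*<t_1,\dots,t_n$ for which the $n^2$ values $e(s_i,t_j)$ are distinct.*

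*Proof.* The equation defining $e$ reads

$$G_{t-s}(\gamma(s),a,e)=\int_0^1\dot\gamma(s+\tau(t-s))\,d\tau.\tag{7}$$

As $s,t\to t_*$, every limit point of $e(s,t)$ solves $X(\gamma(t_*),a,\cdot)=\dot\gamma(t_*)$. Compactness and separation give a unique limit $\xi(t_*)$.

Choose a coordinate projection $\pi:\mathbb R^d\to\mathbb R^m$ such that $\pi\partial_\varepsilon X$ is invertible at this point. Apply the implicit function theorem to the projection of (7). It extends $e$ smoothly to a neighborhood of $(t_*,t_*)$, with $e(t,t)=\xi(t)$ by continuity. Thus $\xi$ is smooth. Differentiating the projected equation in $t$ at $(t_*,t_*)$ gives

$$\pi\big(\tfrac12(\partial_zX)X+\partial_\varepsilon X\,\partial_te\big)=\tfrac12\pi\ddot\gamma=\tfrac12\pi\big((\partial_zX)X+\partial_\varepsilon X\,\dot\xi\big).$$

Hence $\partial_te=\dot\xi/2$ there. Since $\partial_se+\partial_te=\dot\xi$ on the diagonal, also $\partial_se=\dot\xi/2$.

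If $\gamma$ is not a trajectory, choose $t_*$ with $\dot\xi(t_*)\ne0$. Then $\langle\dot\xi(t_*),e(s,t)\rangle$ increases strictly in each variable near $(t_*,t_*)$. Pick nearby $s_0<t_*$ and distinct rationals $t_j>t_*$. The values $e(s_0,t_j)$ are distinct. Now pick distinct rationals $s_i$ so close to $s_0$ that values with different $j$ remain distinct. Values with the same $j$ differ by monotonicity. ∎

**Lemma 11 (Dimension count).** *Let $\Pi$ be the space of polynomials on $\mathbb R^m$ of degree at most $D$, and let $L\le D+1$. Let $\Omega$ be a manifold with smooth maps $e_1,\dots,e_L:\Omega\to\mathbb R^m$, whose values are distinct at each point, and smooth positive functions $g_1,\dots,g_L$. Let $S:\mathbb R^\sigma\to\mathbb R^L$ be smooth. The set of $\theta\in\Pi$ such that*

$$\big(g_l(\omega)\exp(-2\theta(e_l(\omega)))\big)_{l\le L}\in S(\mathbb R^\sigma)\quad\text{for some }\omega\in\Omega$$

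*has Hausdorff codimension at least $L-\dim\Omega-\sigma$.*

*Proof.* On the open set of triples $(\omega,\zeta,\theta)$ with all $S_l(\zeta)>0$, consider the $L$ equations

$$2\theta(e_l(\omega))=\log g_l(\omega)-\log S_l(\zeta).$$

Polynomials of degree at most $L-1$ interpolate arbitrary values at $L$ distinct points, so the derivative of these equations in $\theta$ is onto. Their solution set is empty or a manifold of dimension $\dim\Omega+\sigma+\dim\Pi-L$. Its smooth projection to $\Pi$ has at most that Hausdorff dimension. ∎

## B Proofs of Identification

### B.1 Proof of Proposition 3

**Curves.** Let $\gamma$ be a trajectory with $\varepsilon\in U$. Along it, define $\dot\Phi=(\partial_zX)\Phi$ with $\Phi(0)=I$, and

$$W(t)=\int_0^t\Phi(\tau)^{-1}\partial_\varepsilon X(\gamma(\tau),a,\varepsilon)\,d\tau.$$

With the source $\gamma(s)$ held fixed, variation of constants gives

$$(\partial_\varepsilon F_{t-s})(\gamma(s),a,\varepsilon)=\Phi(t)\big(W(t)-W(s)\big).$$

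By Lemma 9, on short windows $\gamma(t)$ is a smooth point, and $\Lambda$ is $\rho(\varepsilon)^{-2}$ times the Gram determinant of this matrix. That is a polynomial of degree at most $2m$ in the $dm$ entries of $W(s)$, with coefficients depending only on $t$. There are at most $r$ such monomials, which proves (2) and the rank bound.

**Profiles.** Let $k'$ be the largest $|\alpha|$ for which $w_\alpha(z,\cdot)$ is nonconstant on $K$. The part of degree $2k'$ of $\operatorname{tr}\operatorname{Cov}(Q_{z,a})$ is

$$\mathbb E\Big\|\sum_{|\alpha|=k'}a^\alpha(w_\alpha-\mathbb Ew_\alpha)\Big\|^2\not\equiv0,$$

so $k'=k_z$. For $\varepsilon\in U$, both $X-\bar X$ and $\partial_\varepsilon X$ therefore have degree at most $k_z$ in $a$. By (6), $\Lambda$ has degree at most $2mk_z\le2dk_z$ along the profile.

**Identification.** Suppose the laws are decisive. In any regular world with these laws, the reconstruction in Section 2.2 returns the true profile and trajectories, because these pass. Hence $(Y_h(a),Y_h(a'))=\Psi(X(z,a,\varepsilon))$ almost surely, for a map $\Psi$ determined by the factual laws. By separation, $\Psi$ is continuous on the smooth points of $Q_{z,a}$. The joint law is $\Psi_\#Q_{z,a}$ in every such world. ∎

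### B.2 Proof of Theorem 4

We show that, outside a small set of $\theta$, only true trajectories and true profiles pass. By (3), the laws are then decisive, and Proposition 3 applies. Both tests are unaffected by multiplying $\Lambda$ by a positive constant, so we ignore the normalization of $\rho_\theta$.

**False curves.** Put $n=\lfloor\sqrt{D+1}\rfloor$. Fix rational times $s_1,\dots,s_n<t_1,\dots,t_n$ and coordinate projections $\pi_{ij}:\mathbb R^d\to\mathbb R^m$. There are countably many choices.

Consider tuples $(a,(x_i),(y_j),(e_{ij}))\in\mathbb R^p\times\mathbb R^{2nd}\times U^{n^2}$. Restrict to the open set where the $e_{ij}$ are distinct, the flows $F_{t_j-s_i}(x_i,a,e_{ij})$ exist, and their $\varepsilon$-derivatives $H_{ij}$ have $\pi_{ij}H_{ij}$ invertible. Let $\Omega$ be the solution set of

$$\pi_{ij}\big(F_{t_j-s_i}(x_i,a,e_{ij})-y_j\big)=0\qquad(i,j\le n).$$

The derivative in $(e_{ij})$ is block diagonal and invertible. Thus $\Omega$ is a manifold of dimension $p+2nd$, and it does not depend on $\theta$.

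Apply Lemma 11 with $L=n^2$, with $g_{ij}=\det(H_{ij}^\top H_{ij})/\rho(e_{ij})^2$, and with $S(A_1,A_2)=A_1A_2^\top$ on pairs of $n\times r$ matrices. The union of the resulting exceptional sets has codimension at least

$$n^2-p-2n(d+r).\tag{8}$$

Suppose a curve passes under $\rho_\theta$ and is not a trajectory. It is admissible, so Lemma 10 gives a grid inside a window where the test and Lemma 9 both hold. The values $e_{ij}=e(s_i,t_j)$ lie in $U$ because the endpoints are smooth points. With $x_i=\gamma(s_i)$ and $y_j=\gamma(t_j)$, we obtain a point of one of the manifolds $\Omega$. By (6) and the rank test, $\theta$ is exceptional.

**False profiles.** Put $L=D+1$. Fix rational actions $a_1,\dots,a_L\in\mathcal A$ and coordinate projections $\pi_l$. Consider tuples $(z,R,(e_l))$, where $R:\mathbb R^p\to\mathbb R^d$ is a polynomial of degree at most $k$, the $e_l\in U$ are distinct, and each $H_l=\partial_\varepsilon X(z,a_l,e_l)$ has $\pi_lH_l$ invertible. As before, the equations

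$$\pi_l\big(X(z,a_l,e_l)-v(z,a_l)-R(a_l)\big)=0$$

define a manifold, now of dimension $d+d\binom{p+k}{p}$. Apply Lemma 11 with $g_l=\det(H_l^\top H_l)/\rho(e_l)^2$, letting $S$ evaluate a polynomial of degree at most $2dk$ at the $a_l$. The countable union of exceptional sets has codimension at least

$$D+1-d-d\binom{p+k}{p}-\binom{p+2dk}{p}.\tag{9}$$

Let $u$ pass at $z$ under $\rho_\theta$. By (4), $R=u-v(z,\cdot)$ is a polynomial of degree at most $k$. By Lemma 9, $u(a)=X(z,a,e(a))$ with $e(a)\in U$. The map $e$ is continuous by compactness of $K$ and separation.

Take an open ball in $\mathcal A$. If $e$ has a constant value $\varepsilon$ there, the polynomial $u-X(z,\cdot,\varepsilon)$ vanishes identically, and $u$ is a true profile. Otherwise $e$ takes infinitely many values on the ball. By continuity it takes $L$ distinct values at rational actions, and (6) shows that $\theta$ is exceptional.

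Both (8) and (9) tend to infinity with $D$ and depend only on $D,d,p,k$. ∎

### B.3 Proof of Theorem 5

**Reduction.** We first show that a separating world in $\mathcal O$ is identified in $\mathcal O$ if all its admissible curves are trajectories.

Let a world of $\mathcal O$, marked by tildes, have the same factual laws, and fix $a$. Almost surely,

$$\tilde F_h(z,a,\tilde\varepsilon)\in F_h(z,a,K)\tag{10}$$

for all rational $z$ and rational $h\le h_0$. Continuity and compactness extend this to all $z$ and $h\le h_0$. Since $\tilde F$ is an autonomous flow, its trajectories are almost surely admissible.

Fix a source $z$. It follows that $\tilde F_t(z,a,\tilde\varepsilon)=F_t(z,a,e_a)$ for all $t$, where $e_a\in K$ is the unique solution of $X(z,a,e_a)=\tilde X(z,a,\tilde\varepsilon)$. The velocity laws agree, so $e_a$ has law $\nu$. Subtracting means gives

$$w(z,e_a)-\mathbb Ew(z,\varepsilon)=\tilde w(z,\tilde\varepsilon)-\mathbb E\tilde w(z,\tilde\varepsilon).$$

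The right side does not depend on $a$. By separation, $e_a=e_{a'}$ almost surely, so the joint laws agree.

**Part (a).** By Lemma 10, an admissible curve has the form $\gamma=(x,\dot x)$ with $\ddot x=f(\gamma,a)+b(\gamma,\xi)$. Fix an interior time $s$. For $t>s$ nearby, let $g$ be the position path that starts from $\gamma(s)$ at time $s$ with disturbance $e(s,t)$.

Each coordinate of $x-g$ has double zeros at $s$ and $t$. By Rolle's theorem, its third derivative vanishes somewhere between them. Let $t\downarrow s$, so that $e(s,t)\to\xi(s)$. Then $x'''(s)$ equals the third derivative of the position path with constant disturbance $\xi(s)$. The difference of these two derivatives is $\partial_\varepsilon b\,\dot\xi(s)$. Since $\partial_\varepsilon b$ is injective, $\dot\xi(s)=0$. Thus $\gamma$ is a trajectory.

**Part (b).** Put $n=2d+p$, and let $N$ be the dimension of the space of maps $\theta$. Write $F_h(z,a,\varepsilon;c)$ for the flow of $X+c$, where $c\in\mathbb R^d$. For fixed rational times $s_i<t_j$, consider the $dn^2$ equations

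$$F_{t_j-s_i}\big(x_i,a,e_{ij};\theta(e_{ij})\big)=y_j$$

in the unknowns $(a,(x_i),(y_j),(e_{ij}),\theta)$. Restrict to the open set where the $e_{ij}\in\mathbb R^m$ are distinct, the flows exist, and each $\partial_cF$ is invertible.

By interpolation, the derivative in $\theta$ is onto. The solution set is therefore a manifold of dimension

$$N+p+2nd-(d-m)n^2\le N+p-np<N.$$

The $\theta$ that occur, over all choices of rational times, form a null set. If a perturbed separating world has an admissible curve that is not a trajectory, Lemma 10 supplies such a solution on an arbitrarily short window. There $\partial_cF_h=hI+O(h^2)$ is invertible, so $\theta$ lies in the null set. The argument does not involve $\nu$. ∎

## C Minimax Bounds

We use the following form of the two-point argument of [1].

**Lemma 12 (Hidden rotation).** *Let $\varepsilon$ be uniform on the disk of radius $\sqrt2$. Suppose two worlds, indexed by $\pm$, give the estimator the same laws. Suppose the observed outcome is the same function of $V=(I\mp uJ)\varepsilon$ in both, and two coordinates of the target equal a common constant plus $\beta(I\pm uJ)\varepsilon$. Then every estimator has risk at least $4\beta^2u^2/(1+u^2)$ in one of them.*

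*Proof.* The matrices $I\pm uJ$ are rotations scaled by $\sqrt{1+u^2}$. Hence $V$ has the same law in both worlds, and $\mathbb E\|V\|^2=1+u^2$. Moreover,

$$(I\pm uJ)\varepsilon=\frac{(1-u^2)V\pm2uJV}{1+u^2}.\tag{11}$$

Given $V$, the average of the two squared errors is at least the squared half-distance between the targets, $4\beta^2u^2\|V\|^2/(1+u^2)^2$. Take expectations. ∎

### C.1 Proof of Theorem 6

The conditional mean minimizes risk among functions of $Y_h(a)$, and $T_R$ is such a function. This proves (a) and the last claim of (b). For small $h$, Lemma 9 shows that $Y_h(a)$ determines $\varepsilon$, so the conditional mean is exact.

For (c), replace (5) by

$$\dot q=a,\qquad\dot x=(\sigma I\pm2CqJ)\varepsilon,\qquad\sigma>0.$$

From the source $(q_0,x_0)$, the solution is $x_h=x_0+h[\sigma I\pm C(2q_0+ah)J]\varepsilon$. Its law does not depend on the sign. Its remainder $\pm Cah^2J\varepsilon$ does not depend on $\sigma$, so both worlds lie in $\mathcal O\cap\mathcal R\cap\mathcal F_C$.

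Lemma 12 with $\beta=\sigma h$ and $u=Ch/\sigma$ gives the lower bound $4C^2h^4/(1+C^2h^2/\sigma^2)$. Let $\sigma\to\infty$. Theorem 1 and part (a) give the matching upper bounds. ∎

### C.2 Proof of Proposition 7

(a) Take the sign $+$, the other case being symmetric. A tilted density is at least $\lambda$ times the uniform density for some $\lambda\in(0,1)$. Build a competitor whose disturbance includes the sign. With probability $\lambda$, it uses sign $-$ and a uniform $\varepsilon$. Otherwise it uses sign $+$ and the remaining part of the tilted law. This world lies in $\mathcal O$ and has the same factual laws. By (11), its pair $(Y_h(-1),Y_h(1))$ from source $0$ lies, with probability $\lambda$, off the graph that supports the original pair.

(b) Choose a nonzero $\psi\in C_c^\infty(U)$. The field $\chi=\rho^{-1}(\partial_2\psi,-\partial_1\psi,0,\dots,0)$ satisfies $\operatorname{div}(\rho\chi)=0$, so its flow $\phi_t$ preserves $\nu$. For each action $\alpha$, set

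$$\tilde F_h(z,\alpha,\varepsilon)=F_h\big(z,\alpha,\phi_{h\langle\alpha-a,\,a'-a\rangle}(\varepsilon)\big).$$

The factual laws are unchanged, and $\tilde F_h-F_h=O(h^2)$ locally uniformly. The observed outcomes under $a$ coincide. By Lemma 9, the targets differ by at least $\frac12\kappa h\|\phi_{h\|a'-a\|^2}(\varepsilon)-\varepsilon\|$. This has $L^2$ norm of order $h^2$ because $\chi\not\equiv0$. The average of the two risks is at least a quarter of its squared norm. ∎

### C.3 Proof of Theorem 8

Below, $c$ and the constants in $O(\cdot)$ depend only on $z_0,d,\ell,B,\kappa$. For small $h$, all paths used in the upper bound stay in the unit ball around $z_0$. Their positions have derivatives bounded by $c$ through order $\ell+2$.

**The estimator.** Choose any reference world $(f,b,\nu)$ in $\mathcal N_\ell$ with the given laws, and let $F$ be its flow. For $e,e'\in K$ and $t\le h$, Gronwall's inequality gives

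$$\|F_t(z_0,a,e)-F_t(z_0,a,e')\|\le ct\|e-e'\|.\tag{12}$$

Since $\partial_zb$ is Lipschitz in $\varepsilon$, the velocities at time $h$ differ by $h(b(z_0,e)-b(z_0,e'))+O(h^2\|e-e'\|)$. Thus $F_h(z_0,a,\cdot)$ is injective on $K$ for small $h$.

Mark the true world by tildes. For $a=\pm1$, define $e_a\in K$ almost surely by $F_h(z_0,a,e_a)=\tilde Y_h(a)$. Both $e_{-1}$ and $e_1$ have law $\nu$. The estimator returns $F_h(z_0,1,e_{-1})$.

**Step 1: compare paths on sliding windows.** Fix $a=\pm1$, and let $x$ be the true position path on $[0,2h]$. The argument for (10) applies at the single duration $h$. Almost surely, therefore, for each $s\in[0,h]$ some reference position path $g_s$ has the same position and velocity as $x$ at times $s$ and $s+h$. The path $g_0$ has disturbance $e_a$, and we extend it to $[0,2h]$. Put

$$\eta_s=x-g_s,\qquad A=\sup_{[0,2h]}\|\eta_0'''\|,\qquad A_s=\sup_{[s,s+h]}\|\eta_s'''\|.$$

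Each coordinate of $\eta_s$ has double zeros at $s$ and $s+h$. By Rolle's theorem and integration, $\eta_s,\eta_s',\eta_s''$ are bounded by $chA_s$ on $[s,s+h]$. Likewise, $\eta_0,\eta_0',\eta_0''$ are bounded by $chA$ on $[0,2h]$. Integration by parts also gives

$$\int_0^1\tau(1-\tau)\,\eta_s'''(s+\tau h)\,d\tau=0.\tag{13}$$

**Step 2: prove $A\le ch^{\ell-1}$.** For $\ell=1$ this is the derivative bound, so assume $\ell\ge2$.

A reference path with disturbance $e$ satisfies $g'''=\partial_z(f+b)\,(g',g'')$. The right side is Lipschitz in $(g,g',g'',e)$. By separation, $e$ is itself a Lipschitz function of $(g,g',g'')$. Hence any two reference paths satisfy, at each common time,

$$\|g'''-\bar g'''\|\le c\big(\|g-\bar g\|+\|g'-\bar g'\|+\|g''-\bar g''\|\big).$$

Apply this to $g_s-g_0=\eta_0-\eta_s$. On $[s,s+h]$ we obtain $\|\eta_0'''-\eta_s'''\|\le ch(A+A_s)$. For small $h$, this implies $A_s\le3A$. Then (13) gives

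$$\Big\|\int_0^1\tau(1-\tau)\,\eta_0'''(s+\tau h)\,d\tau\Big\|\le chA\qquad(0\le s\le h).\tag{14}$$

By Taylor's theorem, $\eta_0'''(hy)=T(y)+O(h^{\ell-1})$ for $y\in[0,2]$, where $T$ is a polynomial of degree at most $\ell-2$. The operator

$$(\mathcal ST)(y)=\int_0^1\tau(1-\tau)\,T(y+\tau)\,d\tau$$

multiplies the leading coefficient by $1/6$, so it is injective on these polynomials. Equivalence of norms gives $\sup_{[0,2]}\|T\|\le c\sup_{[0,1]}\|\mathcal ST\|$. Together with (14), this yields $A\le chA+ch^{\ell-1}$. The first term is absorbed for small $h$.

**Step 3: match the two actions.** We now have $\|\eta_0''(0)\|\le chA\le ch^\ell$. That is, for both actions,

$$\tilde f(z_0,a)+\tilde b(z_0,\tilde\varepsilon)=f(z_0,a)+b(z_0,e_a)+O(h^\ell).$$

Subtracting shows that $b(z_0,e_1)-b(z_0,e_{-1})$ is almost surely within $O(h^\ell)$ of a deterministic vector. Its mean is zero, so that vector is $O(h^\ell)$. Separation gives $\|e_1-e_{-1}\|\le ch^\ell$. By (12), the estimator errs by at most $ch^{\ell+1}$ almost surely.

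**Lower bound.** Let $\omega>1$ be the least positive solution of $\tan(\omega/2)=\omega/2$. Direct integration gives

$$\int_0^1(1-2\tau)e^{\pm i\omega\tau}d\tau=0,\qquad\mu_*:=\int_0^1\sin(\omega\tau)\,d\tau=\frac{1-\cos\omega}{\omega}>0.\tag{15}$$

Write the first three position coordinates as $(q_1,x)\in\mathbb R\times\mathbb R^2$, and give any others zero acceleration. Let $v_0$ be the value of $\dot q_1$ at $z_0$. With $\varepsilon$ uniform on the disk of radius $\sqrt2$, consider

$$\ddot q_1=a,\qquad\ddot x=\Big(I\pm(h/\omega)^\ell\sin\big(\omega(\dot q_1-v_0)/h\big)J\Big)\varepsilon.$$

For $h\le1$, both worlds lie in $\mathcal N_\ell$. From any source, under $a\in\{-1,1\}$, the sine at time $\tau h$ is $\sin(\varphi+a\omega\tau)$ for a deterministic phase $\varphi$. Let $\mu$ be its mean over $\tau\in[0,1]$, and set $Z=(I\pm(h/\omega)^\ell\mu J)\varepsilon$. By (15),

$$\dot x(h)=\dot x(0)+hZ,\qquad x(h)=x(0)+h\dot x(0)+\tfrac12h^2Z.$$

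The law of $Z$ does not depend on the sign, so all laws given to the estimator agree. At $z_0$ we have $\mu=a\mu_*$. Lemma 12 with $\beta=h$ and $u=(h/\omega)^\ell\mu_*$ gives risk at least $c_1h^{2\ell+2}$.

**Residual reuse.** With the same disturbance law, the world $\ddot q_1=a$, $\ddot x=(I+(\dot q_1-v_0)J)\varepsilon$ lies in every $\mathcal N_\ell$. From $z_0$, the two actions give values of $\dot x(h)$ that differ by $h^2J\varepsilon$. This difference has mean zero, so residual reuse has risk at least $h^4$. ∎
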